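# Upper Confidence Bounds That Match the Known-Noise Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrapped UCB of Hao, Abbasi-Yadkori, Wen and Cheng has a regret guarantee when the noise is symmetric and sub-Weibull with known parameters. We show that, when the arms share a noise law, none of these assumptions is needed, and ignorance of the law costs nothing to first order. For **every** noise law, a single anytime algorithm attains the Lai–Robbins constant of an oracle that knows the law, at all but countably many values of the gaps. The law need not have a mean or a density. If the noise is bounded below, the regret stays bounded as the horizon grows. We also prove finite-time bounds that depend on the noise only through its interquartile range, and remove the factor $\sqrt{\log T}$ from the problem-independent bound. The same method covers symmetric noise that differs between arms.

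## 1 Introduction

A learner that acts online pays for every experiment it runs. The smallest possible cost depends on the whole shape of the noise. If the noise law is known, an inferior arm must be tried about $\log T/d$ times, where $d$ is a Kullback–Leibler divergence (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). In applications the law is rarely known.

Upper confidence bound (UCB) algorithms usually replace the law by a bound on its tails. Hao et al. (2019) proposed to learn it by a multiplier bootstrap. For symmetric noise whose $\psi_\beta$-norm is at most $s$, with $\beta$ and $s$ known, their main theorem gives

$$R(T)\le C_\beta\Big(\sum_{k:\Delta_k>0}\frac{s^2\log T}{\Delta_k}+sK(\log T)^{1/\beta}\Big)+4\sum_k\Delta_k, \tag{1}$$

together with a problem-independent bound of order $s\sqrt{KT\log T}$. These guarantees still see the noise only through a tail bound.

We propose *screened UCB*, whose guarantee depends on the whole law. The best arm is pulled so often that it reveals the noise law at no cost in regret. Every other arm can then be tested against that law. Our tool is a non-asymptotic confidence set for an arbitrary distribution, with the exact large-deviation exponent.

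Suppose that the rewards are shifts of one unknown law $G$, and write $G^\delta$ for $G$ shifted by $\delta$. We prove that, for every $G$,

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{\inf_{\delta\ge\Delta_k}\mathrm{KL}(G\|G^\delta)}. \tag{2}$$

The lower bound for a learner that knows $G$ is the same expression with $\delta>\Delta_k$. We derive (2) from a finite-time inequality. For truncated-normal noise, which Hao et al. use in their experiments, our regret is bounded in $T$.

Several papers have relaxed the tail assumption in (1) while keeping symmetry. Khorasani and Weyer (2023) dispense with the scale parameter for light tails. Tamás et al. (2024) obtain regret $O(\log^2T)$ under an unknown moment condition. Zhong et al. (2021) and Dorn et al. (2024) allow noise without a mean and obtain $\sqrt T$ regret up to logarithmic factors. Section 4 shows that no method which remains valid for arm-specific symmetric noise can satisfy (2).

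Exact constants are known for many *given* nonparametric families (Honda and Takemura, 2010; Agrawal et al., 2021; Panda and Agrawal, 2026), and the preprint arXiv:2612.15875 characterizes when they are attainable. Closest to our aim are Chan (2020) and Baudry et al. (2020), who match the oracle in an *unknown* one-parameter exponential family by comparing subsample means. Location families are in general not of that type. In estimation, adaptation to the noise in a two-sample shift problem goes back to Stein (1956). To our knowledge, (2) is new.

Section 2 describes the algorithm, Section 3 states the regret bounds, and Section 4 gives examples. Lower bounds and proofs are in the supplement.

**Notations.** We identify a law on $\mathbb R$ with its distribution function and write $\|F-F'\|=\sup_x|F(x)-F'(x)|$. For real $u$, let $F^{-1}(u)=\inf\{x:F(x)\ge u\}\in[-\infty,\infty]$. The interquartile range of $F$ is $F^{-1}(3/4)-F^{-1}(1/4)$. We put $\log_+x=\max(\log x,0)$ and $1/\infty=0$. The letter $C$ denotes a universal constant that may change between occurrences.

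## 2 Screened UCB

**Problem setup.** There are $K\ge2$ independent arms, and arm $k$ yields i.i.d. rewards with law $P_k$. Let $I_t$ be the arm pulled in round $t$, and let $n_{k,t}$ be the number of pulls of arm $k$ in rounds $1,\dots,t$. Since means may not exist, we locate a law by its trimmed mean

$$m(F)=4\int_{3/8}^{5/8}F^{-1}(u)\,du .$$

Put $\mu_k=m(P_k)$, label the arms so that $\mu_1=\max_k\mu_k$, and let $\Delta_k=\mu_1-\mu_k$. The regret at time $T\ge3$ is

$$R(T)=\sum_k\Delta_k\,\mathbb E\,n_{k,T}.$$

We assume that some gap is positive, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps.

**Noise models.** A *noise model* is a collection of families of laws. All the $P_k$ belong to one family $\mathcal F$ in the collection. The learner knows only the collection, whereas the *oracle* knows $\mathcal F$. We consider four models in particular.

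- **(M1) Common noise.** There is one family $\{G^\delta:\delta\in\mathbb R\}$ for every law $G$.
- **(M2) Common shape.** For every nondegenerate symmetric law $G$ there is one family, consisting of the laws of $a+b\eta$ with $\eta\sim G$, $a\in\mathbb R$ and $b>0$.
- **(M3) Known tail bound.** There is a single family, the symmetric laws with $\mathbb E\exp(|y-\mu|^\beta/s^\beta)\le2$, where $\mu$ is the centre.
- **(M4) Symmetric noise.** There is a single family, consisting of all symmetric laws.

Model (M1) is our main interest. Model (M3) is the setting of (1) when the noise may differ between arms. In all four models, $\Delta_k$ is the difference of the means whenever the means exist.

Two laws are *compatible* if some family of the model contains both. We assume that the compatible pairs form an analytic set, as they do above, so that the algorithm is universally measurable.

### 2.1 Confidence Bound Based on Quantiles

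To obtain an optimistic estimate without knowing a scale, we raise the quantile levels:

$$m_\varepsilon(F)=4\int_{3/8}^{5/8}F^{-1}(u+\varepsilon)\,du\in(-\infty,\infty],\qquad \varepsilon\ge-1/8 .$$

Optimistic shifts of the empirical distribution function are a known device (Anderson, 1969; Tamkin et al., 2019).

**Lemma 1.** The functional $m$ commutes with shifts, equals the centre of a symmetric law, and is weakly continuous. Suppose that $F$ has interquartile range at most $\sigma$ and that $\|\hat F-F\|=D$. For $\varepsilon\ge0$ and $0<g\le1/8$,

$$\varepsilon+D\le g\ \Longrightarrow\ m_\varepsilon(\hat F)\le m(F)+4\sigma g,$$

$$D-\varepsilon\le g\ \Longrightarrow\ m_\varepsilon(\hat F)\ge m(F)-4\sigma g .$$

This bound gives the correct order of regret. To reach the exact constant, we also need a confidence set for the whole law.

### 2.2 Confidence Set and Its Second-order Correction

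Let $\hat F_n$ be the empirical law of $n$ observations. For $n\ge10$, define

$$r_n(\alpha)=\frac{\log(1/\alpha)+2\sqrt n\log n}{n-\sqrt n},$$

$$\mathcal C_n(\alpha)=\Big\{Q:\ \mathrm{KL}(F\|Q)\le r_n(\alpha)\text{ for some law $F$ with }\|F-\hat F_n\|\le3/\sqrt n\Big\}.$$

For $n\le9$, let $\mathcal C_n(\alpha)$ contain all laws.

**Theorem 1 (Non-asymptotic confidence set).** For i.i.d. observations from any law $P$ on $\mathbb R$ and any $\alpha\in(0,1)$,

$$\mathbb P\big(P\in\mathcal C_n(\alpha)\text{ for all }n\ge1\big)\ge1-\alpha .$$

The proof is in Section B.1. The main term of the radius is $\log(1/\alpha)/n$, with constant one. The corrections depend only on $n$, so no preliminary tail bound is required.

**Remark 1.** Passing to a neighbourhood of $\hat F_n$ is necessary, since $\mathrm{KL}(\hat F_n\|P)=\infty$ for continuous $P$. Zeitouni and Gutman (1991) used this idea for asymptotic tests. Our finite-sample version rests on the classical Dirichlet law of uniform spacings, which also supplies the weights of the Bayesian bootstrap (Rubin, 1981).

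### 2.3 Main Algorithm: Screened UCB

Let $\ell_t=\log(Kt\log^2t)$.

> **Algorithm 1 (Screened UCB).** The inputs are a noise model and a number $\kappa\in[1,K]$. Pull each arm once. In each round $t>K$, proceed as follows.
>
> 1. For each arm $k$, let $n=n_{k,t-1}$. Let $\hat F_{k,n}$ be the empirical law of its rewards, and let $\mathcal C^k(t)$ be its confidence set at level $\alpha=e^{-\ell_t}$.
> 2. *Screen out* arm $k$ for this round if, for some $j\ne k$, there is no compatible pair $Q\in\mathcal C^k(t)$, $Q'\in\mathcal C^j(t)$ with $m(Q)\ge m(Q')$.
> 3. Among the remaining arms, or among all arms if none remains, pull one that maximizes
> $$\mathrm{UCB}_k(t)=m_{\varepsilon_k(t)}(\hat F_{k,n}),\qquad \varepsilon_k(t)=\sqrt{\frac4n\log_+\frac{t}{\kappa n}} .$$

Under (M1), step 2 asks whether some plausible law for arm $k$ is a nonnegative shift of a plausible law for arm $j$. Comparing a challenger with a well-sampled arm goes back to Lai and Robbins (1985). The confidence level in step 3 follows MOSS and its anytime version (Audibert and Bubeck, 2009; Degenne and Perchet, 2016).

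## 3 Regret Analysis

Let $\sigma>0$ be any upper bound on the interquartile ranges of $P_1,\dots,P_K$. The algorithm does not use $\sigma$. For suboptimal arms $k$, put

$$g_k=\min\Big\{\frac{\Delta_k}{10\sigma},\frac18\Big\},\qquad H=K+\sum_{k:\Delta_k>0}g_k^{-2}.$$

### 3.1 Regret Bounds without Tail Assumptions

**Theorem 2.** In every noise model, screened UCB satisfies

$$R(T)\le C\sum_{k:\Delta_k>0}\Big(\frac{\sigma^2}{\Delta_k}+\Delta_k\Big)\log T+C\kappa\Big(\frac{\sigma^2}{\Delta_{\min}}+\Delta_{\max}\Big) \tag{3}$$

and

$$R(T)\le C\sigma\sqrt{KT\log(eK/\kappa)}+C\log T\sum_k\Delta_k+C\kappa\Delta_{\max}. \tag{4}$$

Under the assumptions of (1), Markov's inequality allows $\sigma=2(\log4)^{1/\beta}s$. With $\kappa=1$, the last term of each bound is absorbed by the preceding one. The term $(\log T)^{1/\beta}$ of (1) disappears, and $\sqrt{\log T}$ in the problem-independent bound becomes $\sqrt{\log(eK)}$. With $\kappa=K$, the leading term of (4) has the minimax order $\sigma\sqrt{KT}$. The results below hold for both choices.

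**Remark 2.** For gaps much larger than $s$, the terms $\Delta_k\log T$ can exceed the right side of (1). They are unavoidable when only the interquartile range is bounded, even for the oracle (Section A).

### 3.2 Matching the Oracle

The relevant divergence for the oracle is

$$d_k=\inf\{\mathrm{KL}(P_k\|Q):\ Q\in\mathcal F,\ m(Q)\ge\mu_1\}.$$

If $\Delta_k>0$, then $d_k>0$ by Pinsker's inequality and the continuity of $m$.

We also need a version in which the laws are known only to accuracy $\gamma$. Let $d_k(\gamma)$ be the infimum of $\mathrm{KL}(F\|Q)$ over all triples of laws $(F,Q,Q')$ such that

$$\|F-P_k\|\le\gamma,\qquad \min_{j:\Delta_j=0}\|Q'-P_j\|\le\gamma,\qquad Q,Q'\text{ are compatible},\qquad m(Q)\ge m(Q'). \tag{5}$$

**Theorem 3 (Oracle regret).** Let $k$ be a suboptimal arm.

(a) In every noise model, for every $T\ge3$ and every $\gamma\in(0,1/4]$ with $d_k(\gamma)>\gamma$,

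$$\mathbb E\,n_{k,T}\le\frac{(1+\gamma)\,\ell_T}{d_k(\gamma)-\gamma}+\frac{C\log^2(1/\gamma)}{\gamma^2}+\frac{C}{g_k^2}\Big(\kappa+\log\frac{H\ell_T}{\gamma}\Big). \tag{6}$$

(b) In each of (M1)–(M4), every instance satisfies $\lim_{\gamma\downarrow0}d_k(\gamma)=d_k$. Consequently,

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{d_k}. \tag{7}$$

Under (M1), inequality (7) is (2).

Let $d_k^+$ be defined like $d_k$, but with $m(Q)>\mu_1$. Every consistent oracle has $\liminf R(T)/\log T\ge\sum_{k:\Delta_k>0}\Delta_k/d_k^+$ (Section A). For fixed $P_k$, the quantity $d_k$ is nondecreasing in the gap, and $d_k^+$ is its right limit. The two therefore agree at all but countably many gaps. Whenever they agree for all suboptimal arms, (7) is an equality and **knowing the family cannot improve it**.

When $d_k=\infty$, Theorem 3 gives $o(\log T)$ pulls. For noise bounded below we can say more.

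**Theorem 4 (Bounded regret).** In model (M1), suppose that the support of $G$ has a finite lower endpoint $x_0$. For a suboptimal arm $k$, put $p_k=G([x_0,x_0+\Delta_k))>0$. Then, for all $T$,

$$\mathbb E\,n_{k,T}\le\frac{C}{p_k^2}+\frac{C}{g_k^2}\Big(\kappa+\log H+\frac1{p_k}\Big).$$

The algorithm is not told that the noise is bounded below.

**Remark 3.** Suppose that $G$ has a density which is positive exactly on an interval. If the interval is unbounded below, no consistent anytime oracle has bounded regret (Section A). Within this class, screened UCB therefore has bounded regret exactly when such an oracle can.

**Remark 4.** For regular noise, (6) gives a rate of convergence. Consider (M1) with logistic or Laplace noise, so that $f=\log(dP_k/dP_1)$ is bounded and nonincreasing. For a triple satisfying (5), integration by parts gives

$$\int f\,dF\ge \mathrm{KL}(P_k\|P_1)-O(\gamma),\qquad \int e^f\,dQ\le\int e^f\,dQ'\le1+O(\gamma).$$

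Lemma 6(d) then yields $d_k(\gamma)\ge d_k-O(\gamma)$. Taking $\gamma=(\log T)^{-1/3}$ gives

$$\mathbb E\,n_{k,T}\le\frac{\log T}{d_k}+O\big((\log T)^{2/3}(\log\log T)^2\big).$$

## 4 Examples

### 4.1 Common Noise

The same algorithm, run with model (M1), attains every row of the following table at every gap. The first four laws are in standard form.

| Noise law | $\lim_T\mathbb E\,n_{k,T}/\log T$ |
|---|---|
| Gaussian | $2/\Delta_k^2$ |
| Laplace | $1/(\Delta_k-1+e^{-\Delta_k})$ |
| Cauchy (no mean) | $1/\log(1+\Delta_k^2/4)$ |
| Gumbel (asymmetric) | $1/(e^{\Delta_k}-1-\Delta_k)$ |
| Truncated normal, uniform, exponential, log-normal, Pareto | $0$, with bounded regret |

### 4.2 Arm-specific Noise

Under (M2) with Gaussian arms of variances $v_k$, we have $d_k=\frac12\log(1+\Delta_k^2/v_k)$. This gives the optimal constant for normal bandits with unknown variances (Cowan et al., 2018), here without knowing that the arms are normal.

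Models (M3) and (M4) can be strictly harder than (M1). Fix $c>\mu_1$, and let $S$ be the equal mixture of $P_k$ and its reflection about $c$. Then $S$ is symmetric about $c$ and $\mathrm{KL}(P_k\|S)\le\log2$. Under (M4), every consistent policy therefore pulls arm $k$ at least $(1-o(1))\log_2T$ times.

If $P_k$ is bounded, mix $S$, with a small weight $w>0$, with the point mass at $c$. The mixture lies in the family (M3), which shows that $d_k^+\le\log(2/w)$. Thus every policy that is consistent on (M3) has regret $\Omega(\log T)$ under truncated-normal noise.

The gains in Section 4.1 therefore depend on the arms sharing a noise law. A policy that achieves them cannot also be consistent on (M3).

## 5 Conclusion

Screened UCB needs no tail assumption, and it needs no symmetry when the arms share their noise law. In that case it matches the oracle constant for every law, outside a countable set of gaps. We have not settled the optimal constant at those exceptional gaps. Our results are statistical: the screening step is a feasibility problem over distributions, and its efficient implementation and empirical evaluation remain to be studied.

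---

# Supplement

Section A gives the lower bounds. Sections B and C prove the theorems and lemmas, and Section D states the standard facts that we use.

## A Lower Bounds

Call a policy *consistent* on $\mathcal F$ if its regret is $o(T^a)$ for every $a>0$ and every instance with arms in $\mathcal F$. Part (a) below is the bound of Burnetas and Katehakis (1996). We include the standard proof because our laws may have no mean.

**Proposition 1.** Consider a policy that is consistent on $\mathcal F$, and a suboptimal arm $k$.

(a) We have $\liminf_T\mathbb E\,n_{k,T}/\log T\ge1/d_k^+$, even if the policy knows $T$.

(b) Suppose that the policy does not depend on $T$, and that $P_k\ll Q$ for some $Q\in\mathcal F$ with $m(Q)>\mu_1$. Then $\mathbb E\,n_{k,T}\to\infty$.

*Proof.* Take $Q\in\mathcal F$ with $m(Q)>\mu_1$, and let $\mathbb P'$ refer to the instance in which $Q$ replaces $P_k$. Arm $k$ is the unique optimal arm of that instance.

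(a) By consistency and Markov's inequality, $\mathbb P(n_{k,T}>T/2)+\mathbb P'(n_{k,T}\le T/2)=o(T^{a-1})$ for every $a>0$. By Lemma 7, this sum is at least $\frac12\exp(-\mathbb E\,n_{k,T}\,\mathrm{KL}(P_k\|Q))$. Take logarithms, let $a\downarrow0$, and optimize over $Q$.

(b) Suppose that $\mathbb E\,n_{k,T}$ is bounded. For some $n$, the event that arm $k$ is never pulled more than $n$ times then has positive probability. This event depends only on the first $n$ rewards of arm $k$, the rewards of the other arms, and the policy's randomness. Since $P_k\ll Q$, it also has positive $\mathbb P'$-probability. The regret under $\mathbb P'$ is then linear, a contradiction. ∎

For Remark 3, observe that $G\ll G^\delta$ for all $\delta>0$ when the density is positive exactly on an interval unbounded below.

For Remark 2, take two arms with gap $\Delta$, and let $G$ put mass $\frac35\,4^{-|i|}$ at $i\Delta$ for $i\in\mathbb Z$. Its interquartile range is zero, and $\mathrm{KL}(G\|G^{2\Delta})\le\log16$. The oracle's regret is therefore at least $(1-o(1))\Delta\log T/\log16$.

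## B Proofs of Main Theorems

### B.1 Proof of Theorem 1

Write the observations as $y_i=P^{-1}(U_i)$, with $U_i$ i.i.d. uniform on $(0,1)$. Fix $n\ge10$.

**Step One: a smoothed empirical law.** Let $q=\lceil\sqrt n\rceil$ and $b=\lfloor n/q\rfloor\le\sqrt n$. Cut $(0,1)$ at the order statistics $U_{(q)},U_{(2q)},\dots,U_{(bq)}$. The resulting $b+1$ open cells have random lengths $L_j$ and contain deterministic numbers $c_j$ of sample points. These satisfy

$$c_j\le q-1\le\sqrt n,\qquad c:=\sum_jc_j=n-b\ge n-\sqrt n .$$

Let $V$ be the law that spreads mass $c_j/c$ uniformly over cell $j$. Let $\hat V$ be the empirical law of $U_1,\dots,U_n$, and let $\tilde V$ be the empirical law of the $c$ points inside the cells. Since $V$ and $\tilde V$ give each cell the same mass,

$$\|V-\hat V\|\le\|V-\tilde V\|+\|\tilde V-\hat V\|\le\frac{\sqrt n}{n-\sqrt n}+\frac bn\le\frac3{\sqrt n}.$$

**Step Two: an exponential moment.** The cut points have joint density $n!\prod_jL_j^{c_j}/c_j!$ on an ordered simplex of volume $1/b!$. With the convention $0^0=1$,

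$$e^{c\,\mathrm{KL}(V\|\mathrm{Unif})}=\prod_j\Big(\frac{c_j}{cL_j}\Big)^{c_j}.$$

The lengths cancel on integration, which leaves

$$\mathbb E\,e^{c\,\mathrm{KL}(V\|\mathrm{Unif})}=\binom nb\cdot\frac{c!}{\prod_jc_j!}\prod_j\Big(\frac{c_j}c\Big)^{c_j}\le\binom nb\le n^{\sqrt n}.$$

The first inequality holds because the factor multiplying $\binom nb$ is a multinomial probability. Since $c\ge n-\sqrt n$, Markov's inequality gives

$$\mathbb P\big(\mathrm{KL}(V\|\mathrm{Unif})>r_n(\alpha)\big)\le\alpha n^{-\sqrt n}.$$

**Step Three: return to $P$.** Let $F$ be the image of $V$ under $P^{-1}$. Since $P^{-1}(u)\le x$ is equivalent to $u\le P(x)$, we have $F(x)=V(P(x))$ and $\hat F_n(x)=\hat V(P(x))$. Hence $\|F-\hat F_n\|\le3/\sqrt n$. By data processing, $\mathrm{KL}(F\|P)\le\mathrm{KL}(V\|\mathrm{Unif})$.

Thus $\mathbb P(P\notin\mathcal C_n(\alpha))\le\alpha n^{-3}$. Summing over $n\ge10$ proves the theorem. ∎

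For later use, note that

$$r_n(\alpha)\le\frac{2\log(1/\alpha)}n+\frac{4\log n}{\sqrt n}\qquad(n\ge10). \tag{8}$$

### B.2 Proof of Theorem 2

Draw an infinite reward sequence for each arm in advance, and put $D_{k,n}=\|\hat F_{k,n}-P_k\|$. For $g\in(0,1]$, define

$$Z_k(g)=\sup\big\{n\exp(nD_{k,n}^2/4):\ D_{k,n}>g\big\},\qquad\sup\emptyset=0 .$$

This variable is nonincreasing in $g$, and $n>Z_k(g)$ implies $D_{k,n}\le g$.

**Lemma 2.** $\mathbb E\,Z_k(g)\le C/g^2$.

Call a round $t>K$ *good* if $P_j\in\mathcal C^j(t)$ for every $j$. Let $B$ be the total number of rounds $t>K$ that are not good. By Theorem 1,

$$\mathbb EB\le\sum_{t\ge3}\frac1{t\log^2t}\le2 .$$

In a good round, the pairs $(P_1,P_j)$ show that arm 1 is not screened out. Hence the pulled arm is not screened out either, and its index is at least that of arm 1.

**Lemma 3.** Suppose that a suboptimal arm $k$ is pulled in a good round $t$, and let $n=n_{k,t-1}$. Put $b_k(t)=16g_k^{-2}\log(e+tg_k^2/\kappa)$. Then at least one of the following holds:

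$$\text{(U)}\quad t\le\kappa Z_1(g_k),\qquad\qquad\text{(O)}\quad n\le\max\{Z_k(g_k/2),\,b_k(t)\}.$$

Fix $\delta>0$ and consider the arms with $\Delta_k\ge\delta$. The initial rounds and the rounds that are not good cost at most $\sum_k\Delta_k+2\Delta_{\max}$ in expectation. Different pulls of arm $k$ have different values of $n\ge1$. By Lemma 2, its expected number of pulls of type (O) is therefore at most $Cb_k(T)$.

For type (U), group the arms according to $\Delta_k\in[2^i\delta,2^{i+1}\delta)$, where $i\ge0$. All such pulls in group $i$ occur by round $\kappa Z_1(\min\{2^i\delta/(10\sigma),1/8\})$. Their total expected cost is at most

$$C\kappa\sum_{i\ge0:\,2^i\delta\le\Delta_{\max}}2^i\delta\Big(\frac{\sigma^2}{4^i\delta^2}+1\Big)\le C\kappa\Big(\frac{\sigma^2}\delta+\Delta_{\max}\Big).$$

Altogether,

$$\sum_{k:\Delta_k\ge\delta}\Delta_k\mathbb E\,n_{k,T}\le C\sum_{k:\Delta_k\ge\delta}\Delta_kb_k(T)+C\kappa\Big(\frac{\sigma^2}\delta+\Delta_{\max}\Big)+\sum_k\Delta_k. \tag{9}$$

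**Problem-Dependent Bound.** Take $\delta=\Delta_{\min}$ in (9), and use $b_k(T)\le C(1+\sigma^2/\Delta_k^2)\log T$. This proves (3).

**Problem-Independent Bound.** Let $\lambda=\log(eK/\kappa)$ and $\delta=\sigma\sqrt{K\lambda/T}$. The arms with $\Delta_k<\delta$ cost at most $T\delta$ in total.

For any other arm, write $\Delta_k=x\delta$ with $x\ge1$. If $g_k=1/8$, then $\Delta_kb_k(T)\le C\Delta_k\log T$. Otherwise,

$$\Delta_kb_k(T)\le\frac{C\sigma^2}{x\delta}\log\Big(e+\frac{x^2K\lambda}\kappa\Big)\le\frac{C\sigma^2\lambda}\delta .$$

Since $\kappa\sigma^2/\delta\le K\sigma^2\lambda/\delta=T\delta$, inequality (9) gives (4). ∎

### B.3 Proof of Theorem 3

The next lemma provides a well-sampled optimal arm.

**Lemma 4.** There is a random variable $\tau_0\ge K$ with $\mathbb E\tau_0\le CH^2$ such that, for every $t>\tau_0$, some optimal arm $j$ has $n_{j,t-1}\ge t/(2K)$.

We also use the following consequence of Lemma 3. Suppose that $\tau,M\ge0$ are random variables such that every pull of arm $k$ in a good round $t\in(\tau,T]$ has $n_{k,t-1}\le M$. Applying Lemma 3 to the good rounds $t\le\tau$ gives

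$$n_{k,T}\le1+B+\kappa Z_1(g_k)+Z_k(g_k/2)+b_k(\tau)+M .$$

Lemma 2 and Jensen's inequality then yield

$$\mathbb E\,n_{k,T}\le\mathbb EM+Cg_k^{-2}\big(\kappa+\log(e+\mathbb E\tau)\big). \tag{10}$$

**Step One: the optimal arm reveals its law.** Let $N_0=C_0\gamma^{-5}\ell_T$, where $C_0$ is a large universal constant. By (8) and the bound $\log N/\sqrt N\le CN^{-2/5}$, every $N\ge N_0$ satisfies

$$\frac3{\sqrt N}\le\frac\gamma3,\qquad\sqrt{r_N(e^{-\ell_T})/2}\le\frac\gamma3 .$$

Define

$$\tau=\tau_0+2K\Big(N_0+\sum_jZ_j(\gamma/3)\Big).$$

By Lemmas 2 and 4, $\mathbb E\tau\le CH^2\gamma^{-5}\ell_T$.

In every round $t\in(\tau,T]$, some optimal arm $j$ has more than $\max\{N_0,Z_j(\gamma/3)\}$ observations. Since $\ell_t\le\ell_T$, Pinsker's inequality and the triangle inequality give

$$\|Q'-P_j\|\le\gamma\qquad\text{for all }Q'\in\mathcal C^j(t). \tag{11}$$

**Step Two: the suboptimal arm is screened out.** Let $n_0=C_0\gamma^{-2}\log^2(1/\gamma)$. If $C_0$ is large enough, every $n\ge n_0$ satisfies

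$$\frac3{\sqrt n}\le\frac\gamma3,\qquad r_n(e^{-\ell_T})\le\frac{(1+\gamma)\ell_T}n+\gamma .$$

Suppose that arm $k$ is pulled in a good round $t\in(\tau,T]$, with $n=n_{k,t-1}>\max\{n_0,Z_k(\gamma/3)\}$. It is not screened out by the arm $j$ of Step One. Hence there are compatible $Q\in\mathcal C^k(t)$ and $Q'\in\mathcal C^j(t)$ with $m(Q)\ge m(Q')$.

Let $F$ be a law that certifies $Q\in\mathcal C^k(t)$. Then $\|F-P_k\|\le2\gamma/3$, so by (11) the triple $(F,Q,Q')$ satisfies (5). Therefore

$$d_k(\gamma)\le\mathrm{KL}(F\|Q)\le\frac{(1+\gamma)\ell_T}n+\gamma .$$

We may thus apply (10) with

$$M=n_0+Z_k(\gamma/3)+\frac{(1+\gamma)\ell_T}{d_k(\gamma)-\gamma}.$$

This proves part (a).

**Step Three: the limit of $d_k(\gamma)$.** The quantity $d_k(\gamma)$ increases as $\gamma$ decreases. Call its limit $d$. Taking $F=P_k$ and $Q'=P_1$ in (5) shows that $d\le d_k$. To prove the reverse inequality, we may assume that $d<\infty$.

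Choose $\gamma_i\downarrow0$ and triples $(F_i,Q_i,Q_i')$ that satisfy (5) at accuracy $\gamma_i$, with $\mathrm{KL}(F_i\|Q_i)\le d+1/i$. Mass of $Q_i$ may escape to infinity, so we regard these as laws on the compact space $[-\infty,\infty]$. After passing to a subsequence, we may assume that

- $\|Q_i'-P_j\|\le\gamma_i$ for one fixed optimal arm $j$;
- $Q_i$ converges weakly to a law $Q$ on $[-\infty,\infty]$;
- $m(Q_i)\to c\in[\mu_1,\infty]$, where we use $m(Q_i)\ge m(Q_i')\to\mu_1$.

Lower semicontinuity gives $\mathrm{KL}(P_k\|Q)\le d$. In particular, $P_k\ll Q$ and $Q(\mathbb R)>0$. If $Q\in\mathcal F$, then $m(Q)=c\ge\mu_1$ by continuity, and $d_k\le d$ follows. We now treat the four models.

*Models (M1) and (M2).* Here $Q_i$ is the image of $Q_i'$ under a map $y\mapsto a_i+b_iy$ with $b_i>0$, and $b_i=1$ in (M1). The image of $P_j$ under the same map is within $\gamma_i$ of $Q_i$, so it also converges to $Q$.

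In (M1), the sequence $a_i$ is bounded, since $Q(\mathbb R)>0$. Hence $Q$ is a shift of $P_j$, and $Q\in\mathcal F$.

In (M2), suppose that $(a_i,b_i)$ is unbounded. Pass to a subsequence along which its norm diverges and its direction converges. Then $|a_i+b_iy|\to\infty$ for all but at most one $y$, so the restriction of $Q$ to $\mathbb R$ is carried by a single point. The same is true if $(a_i,b_i)$ is bounded and $b_i\to0$ along a subsequence. Both cases contradict $P_k\ll Q$, because $P_k$ is nondegenerate. Hence a subsequence converges to some $(a,b)$ with $b>0$, and $Q\in\mathcal F$.

*Model (M3).* The centred versions of the $Q_i$ are tight, by Markov's inequality. Since $Q(\mathbb R)>0$, it follows that $c<\infty$ and $Q(\mathbb R)=1$. Symmetry passes to the limit. So does the bound on the exponential moment, by the portmanteau theorem. Thus $Q\in\mathcal F$.

*Model (M4).* Let $Q_0$ be $Q$ conditioned on $\mathbb R$. Then

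$$d\ge\mathrm{KL}(P_k\|Q)=\mathrm{KL}(P_k\|Q_0)+\log\frac1{Q(\mathbb R)} .$$

If $c<\infty$, testing against continuous functions of compact support shows that $Q_0$ is symmetric about $c$. Hence $d\ge d_k$.

If $c=\infty$, symmetry implies that every bounded interval eventually has $Q_i$-mass at most $1/2$. Hence $Q(\mathbb R)\le1/2$ and $d\ge\log2$. On the other hand, the equal mixture of $P_k$ and its reflection about $\mu_1$ shows that $d_k\le\log2$.

We have proved that $d=d_k$ in every case. Since $d_k>0$, inequality (6) applies for all small $\gamma$. Divide it by $\log T$, let $T\to\infty$, and then let $\gamma\downarrow0$. This gives (7). ∎

### B.4 Proof of Theorem 4

All optimal arms have law $P_1$. Let $A$ be the open half-line below the support of $P_1$. Then $P_1(A)=0$ and $P_k(A)=p_k$. For a large universal constant $C_0$, set

$$\tau=\tau_0+C_0K^{10}+e^{60/p_k}.$$

Consider a good round $t>\tau$. By Lemma 4, some optimal arm $j$ has $N$ observations, where $t^{9/10}\le t/(2K)\le N\le t$. Almost surely none of them lies in $A$. Moreover, $\ell_t\le2\log t$. By (8) and Pinsker's inequality, every $Q'\in\mathcal C^j(t)$ satisfies

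$$Q'(A)\le\frac3{\sqrt N}+\sqrt{\frac{2\log t}N+\frac{2\log t}{\sqrt N}}\le t^{-1/5}.$$

Suppose that arm $k$ is pulled in this round, with $n=n_{k,t-1}>M:=144/p_k^2+Z_k(p_k/4)$. Since it is not screened out, some $Q\in\mathcal C^k(t)$ is a nonnegative shift of some $Q'\in\mathcal C^j(t)$. Hence $Q(A)\le t^{-1/5}$.

A law $F$ that certifies $Q\in\mathcal C^k(t)$ satisfies $\|F-P_k\|\le p_k/2$, so $F(A)\ge p_k/2$. Lemma 6(b) and (8) give

$$\frac{p_k}{10}\log t-\log2\le\mathrm{KL}(F\|Q)\le\frac{4\log t}n+3\le\frac{p_k}{36}\log t+3 .$$

This is impossible, because $p_k\log t>60$. Thus (10) applies with this $\tau$ and $M$. Finally, $\mathbb EM\le C/p_k^2$ and $\log(e+\mathbb E\tau)\le C(\log H+1/p_k)$. ∎

## C Proofs of Main Lemmas

### C.1 Proof of Lemma 1

The statement about shifts is immediate. If $F$ is symmetric about $c$, then $F^{-1}(u)+F^{-1}(1-u)=2c$ for almost every $u\in(0,1)$, so $m(F)=c$. Under weak convergence, quantile functions converge almost everywhere and are uniformly bounded on $[3/8,5/8]$. Dominated convergence gives the continuity of $m$.

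For all $v$, the definition of the quantile function gives

$$F^{-1}(v-D)\le\hat F^{-1}(v)\le F^{-1}(v+D).$$

The two hypotheses therefore imply $m_\varepsilon(\hat F)\le m_g(F)$ and $m_\varepsilon(\hat F)\ge m_{-g}(F)$, respectively. Finally,

$$m_g(F)-m(F)=4\int_0^g\big[F^{-1}(5/8+v)-F^{-1}(3/8+v)\big]\,dv\le4\sigma g .$$

Integrating over $[-g,0]$ instead bounds $m(F)-m_{-g}(F)$ in the same way. ∎

### C.2 Proof of Lemma 2

We omit the index $k$. Lemma 5 gives $\mathbb Ee^{nD_n^2}\le1+\int_0^\infty2e^{-x}dx=3$.

The process $nD_n$ is a supremum of absolute values of martingales, and hence a nonnegative submartingale. For $N\in\{1,2,4,\dots\}$, let $W_N=\max_{N\le n<2N}nD_n^2$. Doob's inequality, applied to $\exp((nD_n)^2/(2N))$ for $n\le2N$, gives

$$\mathbb P(W_N>x)\le3e^{-x/2},\qquad\text{and hence}\qquad\mathbb Ee^{3W_N/8}\le10 .$$

If $D_n>g$ for some $n\in[N,2N)$, then $W_N>Ng^2$. Summing over the powers of two,

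$$\mathbb EZ(g)\le\sum_N2N\,\mathbb E\big[e^{W_N/4}\mathbf 1\{W_N>Ng^2\}\big]\le20\sum_NNe^{-Ng^2/8}\le\frac C{g^2}.\qquad∎$$

### C.3 Proof of Lemma 3

Let $n'=n_{1,t-1}$. Suppose that both $\varepsilon_k(t)+D_{k,n}\le g_k$ and $D_{1,n'}-\varepsilon_1(t)\le g_k$. Lemma 1 then gives

$$\mathrm{UCB}_k(t)\le\mu_k+4\sigma g_k<\mu_1-4\sigma g_k\le\mathrm{UCB}_1(t),$$

which contradicts the choice of arm $k$. So one of the two inequalities fails.

If $D_{1,n'}-\varepsilon_1(t)>g_k$, then $D_{1,n'}>g_k$ and $\varepsilon_1(t)<D_{1,n'}$. It follows that

$$t<\kappa n'\exp(n'D_{1,n'}^2/4)\le\kappa Z_1(g_k),$$

which is (U).

Otherwise, $D_{k,n}>g_k/2$ or $\varepsilon_k(t)>g_k/2$. The first case gives $n\le Z_k(g_k/2)$. The second gives $n<16g_k^{-2}\log_+(t/(\kappa n))$. If $n\ge g_k^{-2}$, the right side is at most $b_k(t)$. If $n<g_k^{-2}$, then $n\le b_k(t)$ holds trivially. Hence (O) holds. ∎

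### C.4 Proof of Lemma 4

Let $g_{\min}$ be the smallest of the $g_k$, and put

$$X=B+\kappa Z_1(g_{\min})+\sum_{k:\Delta_k>0}Z_k(g_k/2).$$

Since $\kappa\le K\le H$, Lemma 2 gives $\mathbb EX\le CH^2$. By Lemma 3, the number of suboptimal pulls before round $t$ is at most $K+X+16H\log(e+t)$.

Set $\tau_0=4X+(144H)^2$. For $t>\tau_0$, we have $X\le t/4$ and

$$1+K+16H\log(e+t)\le36H\sqrt t\le t/4 .$$

At least $t/2$ of the first $t-1$ pulls therefore go to optimal arms. One of these arms receives at least $t/(2K)$ pulls. ∎

## D Supporting Lemmas

**Lemma 5 (Massart, 1990).** For $n$ i.i.d. observations from any law $P$ on $\mathbb R$ and any $x>0$,

$$\mathbb P(\|\hat F_n-P\|>x)\le2e^{-2nx^2}.$$

**Lemma 6 (Properties of KL; see Polyanskiy and Wu, 2025).** The following hold for probability measures on a Polish space.

(a) *Pinsker's inequality.* For every event $A$, $|F(A)-Q(A)|\le\sqrt{\mathrm{KL}(F\|Q)/2}$.

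(b) *Data processing.* Applying the same measurable map to $F$ and $Q$ does not increase $\mathrm{KL}(F\|Q)$. In particular, $\mathrm{KL}(F\|Q)\ge F(A)\log(1/Q(A))-\log2$.

(c) *Lower semicontinuity.* If $F_i\to F$ and $Q_i\to Q$ weakly, then $\mathrm{KL}(F\|Q)\le\liminf_i\mathrm{KL}(F_i\|Q_i)$.

(d) *Donsker–Varadhan inequality.* For bounded measurable $f$, $\mathrm{KL}(F\|Q)\ge\int f\,dF-\log\int e^f\,dQ$.

**Lemma 7 (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).** Run a policy on two bandit instances that differ only in arm $k$. Suppose that this arm has law $P_k$ under $\mathbb P$ and law $Q$ under $\mathbb P'$, with $\mathrm{KL}(P_k\|Q)<\infty$. For every event $A$ determined by the first $T$ rounds,

$$\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12\exp\big(-\mathbb E\,n_{k,T}\,\mathrm{KL}(P_k\|Q)\big).$$
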